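# Multi-scale Kernel Classification: Sharp Limits on Visualization and Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale kernel discriminant analysis plots an estimated posterior probability against the bandwidths of two density estimates, and classifies by a weighted average of the plotted values. This article determines how well the weights can be chosen and how much detail the plot can hold. We consider two equally likely classes with $n$ training observations each, the Gaussian kernel, and bandwidths between $(\log^2 n/n)^{1/d}$ and a constant. The densities live on the unit cube of $R^d$ and lie in a Hölder ball of order $\beta\ge0$ around the uniform density.

For classifiers that may also use a second sample of the same size, the minimax excess misclassification probability over the best weighted average has exact order $\log^2 n/\sqrt n$, for every $d$ and $\beta$. The lower bound covers all classifiers, whether or not they use kernels. Over the best single pair of bandwidths, the exact order is $\sqrt{\log\log n/n}$. At an interior point of the cube, the worst-case expected number of reversals of the decision along the diagonal of the plot is asymptotic to $\log^2 n/\{\pi^2(d+2\beta)\}$. The worst-case expected number of connected regions in the plot has exact order $\log^4 n$.

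**Keywords and Phrases:** bandwidth selection, Laplace transform, minimax regret, P-value type measure, scale space, weighted posterior.

## 1 Introduction

For two classes with equal priors and densities $f_1,f_2$, the Bayes rule assigns $\mathbf x$ to the class with the larger density. Kernel discriminant analysis replaces these densities by

$$\hat f_{jh_j}(\mathbf x)=\frac1{nh_j^d}\sum_{i=1}^nK\{(\mathbf x_{ji}-\mathbf x)/h_j\},\qquad j=1,2,$$

where the $\mathbf x_{ji}$ are independent observations from $f_j$. Here $K$ is the standard normal density on $R^d$. Good bandwidths for classification can be very different from good bandwidths for density estimation (see e.g., Ghosh and Chaudhuri, 2004; Hall and Kang, 2005).

Following the scale space approach of Chaudhuri and Marron (1999), Ghosh, Chaudhuri and Sengupta (2006) proposed to use all bandwidths at once. They display the posterior estimate

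$$\mathcal P_{h_1,h_2}(1\mid\mathbf x)=\frac{\hat f_{1h_1}(\mathbf x)}{\hat f_{1h_1}(\mathbf x)+\hat f_{2h_2}(\mathbf x)}$$

as an image over $(h_1,h_2)$, and they classify $\mathbf x$ by a weighted average of that image. They acknowledge that their weights involve subjective choices. Two questions arise.

(i) How many features can the image contain?

(ii) How close can a procedure come to the performance of the ideal weights?

For a common bandwidth, the classical answer to (i) is Descartes' rule of signs, which allows $2n-1$ reversals of the decision. It leads to an $O(\sqrt{\log n/n})$ bound on the cost of selecting that bandwidth by data splitting (see e.g., Devroye, Györfi and Lugosi, 1996, Chapter 25). These bounds need no assumption on the populations, but they do not cover averages over a continuum of bandwidth pairs. Optimal rates of aggregation are known for finite dictionaries (see e.g., Tsybakov, 2003; Lecué, 2007). Lower bounds in that theory are free to choose a difficult dictionary, whereas in (ii) the method dictates the dictionary. Geshkovski, Rigollet and Sun (2024) count the modes of a Gaussian kernel estimate as $\mathbf x$ varies. Question (i) holds $\mathbf x$ fixed and varies the bandwidths.

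In this article, we answer both questions for densities in a Hölder ball. Section 2 gives the sharp constant for the number of reversals and the exact order for the number of regions. Section 3 contains the main result, which is that the minimax cost of not knowing the ideal weights has order $\log^2 n/\sqrt n$. All proofs are in the Appendix.

Two borrowed ideas underlie the analysis. The Laplace transform damps an oscillation of frequency $\omega$ on the logarithmic scale by roughly $e^{-\pi\omega/2}$. McWhirter and Pike (1978) used this to describe the resolution of Laplace inversion. The use of Jensen's formula to count real zeros of random functions goes back to Littlewood and Offord (1938).

## 2 Resolution of the multi-scale plot

### 2.1 Populations and bandwidths

Let $Q=[0,1]^d$, and let $\|\cdot\|_{(0)}$ be the supremum norm on $Q$. For $\beta>0$, put $k=\lceil\beta\rceil-1$. Let $\|g\|_{(\beta)}$ be the largest of the supremum norms of the derivatives of $g$ of orders $0,\ldots,k$ and the Hölder constants, with exponent $\beta-k$, of those of order $k$. Define

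$$\mathcal F_\beta=\{f:\ f\text{ is a probability density on }Q,\ \|f-1\|_{(\beta)}\le1/2\}.$$

Throughout, $L=\log n$, and the bandwidths range over

$$H=[h_{\min},\lambda],\qquad h_{\min}=(L^2/n)^{1/d},$$

with $\lambda\ge1$ fixed. The lower limit is a slight strengthening of the usual requirement $nh^d\to\infty$. The estimates use the given coordinates, without data-dependent standardization.

The P-value type measure of Ghosh *et al.* (2006) is

$$P_{h_1,h_2}(\mathbf x)=\Phi\left(\frac{\hat f_{1h_1}(\mathbf x)-\hat f_{2h_2}(\mathbf x)}{\sqrt{\{s^2_{1h_1}(\mathbf x)+s^2_{2h_2}(\mathbf x)\}/n}}\right),$$

where $\Phi$ is the standard normal distribution function and $s^2_{jh}(\mathbf x)$ is the sample variance of the numbers $h^{-d}K\{(\mathbf x_{ji}-\mathbf x)/h\}$.

### 2.2 Reversals of the decision

Let $N_n(\mathbf x)$ be the number of $h\in H$ with $\hat f_{1h}(\mathbf x)=\hat f_{2h}(\mathbf x)$. Every reversal of the decision along the diagonal of the plot occurs at such a bandwidth.

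**Theorem 2.1:** *Fix $d\ge1$, $\beta\ge0$ and an interior point $\mathbf x$ of $Q$.*

*(a) As $n\to\infty$,*
$$\sup_{f_1,f_2\in\mathcal F_\beta}E\,N_n(\mathbf x)=\{1+o(1)\}\frac{\log^2n}{\pi^2(d+2\beta)}.$$

*(b) There are $f_1,f_2\in\mathcal F_\beta$, depending on $n$, and an increasing sequence of $\{1-o(1)\}\log^2n/\{\pi^2(d+2\beta)\}$ bandwidths in $H$ with the following property. With probability tending to one, $P_{h,h}(\mathbf x)$ is alternately below $1/n$ and above $1-1/n$ along this sequence.*

Thus the linear bound from Descartes' rule is far from the truth for these populations. Part (b) shows that the worst case can consist almost entirely of reversals between highly significant verdicts. Additional smoothness reduces the constant but does not change the order.

### 2.3 Regions in the two-dimensional plot

Call $(h_1,h_2)\in H^2$ white if $\mathcal P_{h_1,h_2}(1\mid\mathbf x)>1/2$. Let $R_n(\mathbf x)$ be the number of connected components of the white set. By symmetry, the next result also holds for the regions favoring the second class.

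**Theorem 2.2:** *Under the conditions of Theorem 2.1, there are constants $0<c<C$ such that, for all large $n$,*
$$c\log^4n\ \le\sup_{f_1,f_2\in\mathcal F_\beta}E\,R_n(\mathbf x)\ \le\ C\log^4n.$$

The order $\log^4n$ appears again in the next section, as the effective number of parameters in a weight function.

## 3 Limits of aggregation

### 3.1 Regret relative to the ideal weights

For a probability measure $w$ on $H^2$, put

$$S_w(\mathbf x)=\int\{\mathcal P_{h_1,h_2}(1\mid\mathbf x)-1/2\}\,dw(h_1,h_2).$$

The rule $\mathtt d_w$ chooses class 1 if $S_w(\mathbf x)>0$, and class 2 otherwise. Write $\Delta(\mathtt d)$ for the misclassification probability of a rule, averaged over the data.

We give a competing classifier $\hat{\mathtt d}$ the training sample and an independent validation sample of $n$ observations per class. It may use these data in any way. For a set $\mathcal W$ of weights, the minimax regret is

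$$\mathcal R_n(\mathcal W)=\inf_{\hat{\mathtt d}}\ \sup_{f_1,f_2\in\mathcal F_\beta}\Big\{\Delta(\hat{\mathtt d})-\inf_{w\in\mathcal W}\Delta(\mathtt d_w)\Big\}.$$

The ideal weights may thus depend on the populations, but not on the sample. Let $\mathcal W_{\rm all}$ contain all probability measures on $H^2$, and let $\mathcal W_{\rm one}$ contain the point masses.

**Theorem 3.1:** *For every $d\ge1$ and $\beta\ge0$, there are constants $0<c<C$, depending only on $d,\beta,\lambda$, such that for all large $n$,*

$$\text{(a)}\qquad c\,\frac{\log^2n}{\sqrt n}\le\mathcal R_n(\mathcal W_{\rm all})\le C\,\frac{\log^2n}{\sqrt n},$$

$$\text{(b)}\qquad c\sqrt{\frac{\log\log n}n}\le\mathcal R_n(\mathcal W_{\rm one})\le C\sqrt{\frac{\log\log n}n}.$$

*In each case the upper bound is attained by $\mathtt d_{\hat w}$, where $\hat w\in\mathcal W$ minimizes the number of validation observations whose own class has weighted posterior at most $1/2+2n^{-5}$.*

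The lower bound in (a) applies to the classifier of Ghosh *et al.* (2006). It also applies to every modification of their weight function, their estimate of the misclassification rate or their P-value adjustment. Part (b) improves the classical $\sqrt{\log n/n}$ for these populations, while allowing two bandwidths.

### 3.2 A difficult pair of populations

In the example behind (a), the two densities are almost equal. Their common part contains $M$ fine waves, $M$ coarse waves and one intermediate wave, where $M$ has order $L^2$. A signed combination of values of $h_1$ can isolate any fine wave, and a signed combination of values of $h_2$ can isolate any coarse wave.

Two features of the method now matter. First, the posterior is a nonlinear function of the density estimates, so it contains all $M^2$ products of a fine and a coarse wave. Second, interchanging $h_1$ and $h_2$ almost exactly changes the sign of $\mathcal P-1/2$, so positive weights can imitate signed ones. The ideal weights can therefore reproduce any signed sum of the $M^2$ products. We make $f_1-f_2$ such a sum, with coefficients too small for their signs to be learned.

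### 3.3 Weighted averaging versus a single pair

Applying the lower bound in (a) to the selection rule in (b) gives the following comparison.

**Corollary 3.1:** *For all large $n$, there are $f_1,f_2\in\mathcal F_\beta$ such that*
$$\inf_{w\in\mathcal W_{\rm one}}\Delta(\mathtt d_w)-\inf_{w\in\mathcal W_{\rm all}}\Delta(\mathtt d_w)\ge c\log^2n/\sqrt n.$$

All the results above are worst-case statements, and the extremal populations depend on $n$. We do not claim that $\hat w$ can be computed efficiently. Nor do we determine whether the particular weights of Ghosh *et al.* (2006) attain the rate in (a).

## Appendix

We take $n$ large. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the densities, and in Lemma A.1 and the proof of Theorem 3.1 they do not depend on $\mathbf x$.

We index a bandwidth by $u=-2\log h$, so that $H$ becomes an interval $I$ of length $O(L)$. For complex $z$, put

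$$k_z(\mathbf y)=(2\pi)^{-d/2}e^{dz/2}\exp(-e^z\|\mathbf y\|^2/2),\qquad A_j(z)=\frac1n\sum_ik_z(\mathbf x_{ji}-\mathbf x).$$

Then $A_j(u)=\hat f_{jh}(\mathbf x)$. Write $\sigma(u)=(nh^d)^{-1/2}=n^{-1/2}e^{du/4}$.

**Lemma A.1:** *For $f_1,f_2\in\mathcal F_0$, there is an event $\mathcal G$, determined by the training sample and of probability at least $1-Ce^{-cL^2}$, on which*
$$c\le A_j(u)\le C,\qquad|A_j(u)-EA_j(u)|\le L\sigma(u),\qquad s^2_{jh}(\mathbf x)/n\le C\sigma(u)^2$$
*for $j=1,2$, all $\mathbf x\in Q$ and all $u$ within distance 2 of $I$.*

**Proof:** In this range, $c\le EA_j(u)\le3/2$ and $L\sigma(u)\le C$. The variables $k_u(\mathbf x_{ji}-\mathbf x)$ and their variances are at most $Ch^{-d}$. By Bernstein's inequality, a deviation larger than a small fixed multiple of $L\sigma(u)$ has probability at most $2e^{-cL^2}$. The kernels are $Cn^2$-Lipschitz in $(u,\mathbf x)$, so a union bound over a grid of mesh $n^{-3}$ gives the first two claims. The third follows from $s^2_{jh}\le Ch^{-d}A_j(u)$. ∎

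**Lemma A.2:** *There are smooth functions $q_\omega$, $\omega\in R$, such that $\int q_\omega=0$ and*
$$\int q_\omega(v)\exp(-e^{u-v})\,dv=e^{i\omega u-u^2}\qquad(u\in R).$$
*For any fixed integers $j,r\ge0$, they satisfy $|q_\omega^{(j)}(v)|\le C(1+|\omega|)^Ce^{\pi|\omega|/2-r|v|}$.*

**Proof:** Define
$$q_\omega(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}\frac{\sqrt\pi\,e^{(z+i\omega)^2/4}}{\Gamma(z)}\,e^{-zv}\,dz.$$
The integrand is entire. By Stirling's formula, $|1/\Gamma(a+iy)|\le C(1+|y|)^Ce^{\pi|y|/2}$ for bounded $a$. Also, $|e^{(a+iy+i\omega)^2/4}|=e^{a^2/4-(y+\omega)^2/4}$. Differentiating under the integral and moving the line to $\operatorname{Re}z=\pm r$ gives the bound.

For $\operatorname{Re}z=1$, we have $\int e^{-zv}\exp(-e^{u-v})dv=\Gamma(z)e^{-zu}$. Fubini's theorem and Fourier inversion of the Gaussian give the identity. Letting $u\to-\infty$ gives $\int q_\omega=0$. ∎

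**Lemma A.3:** *Fix an interior point $\mathbf x$ of $Q$. For $s,\omega\ge0$, there is a real function $g_{s,\omega}$ on $Q$, continuous in $s$ and with integral zero, such that $\|g_{s,\omega}\|_{(\beta)}\le\Lambda$ and*
$$\Big|\int_Qk_u(\mathbf y-\mathbf x)g_{s,\omega}(\mathbf y)\,d\mathbf y-e^{-(u-s)^2}\cos\omega u\Big|\le\Lambda\exp(-ce^u),$$
*where $\Lambda=C(1+\omega)^Ce^{\pi\omega/2+\beta s/2}$.*

**Proof:** Put $v=-\log(\|\mathbf y-\mathbf x\|^2/2)$. In polar coordinates,
$$\int_{R^d}k_u(\mathbf y-\mathbf x)g(v)\,d\mathbf y=\frac1{\Gamma(d/2)}\int g(v)e^{d(u-v)/2}\exp(-e^{u-v})\,dv.$$
With $s'=s-d/4$, take
$$g(v)=\Gamma(d/2)\,e^{-d^2/16}\,e^{d(v-s')/2}\operatorname{Re}\{e^{i\omega s'}q_\omega(v-s')\}.$$
By Lemma A.2, the integral equals $e^{-(u-s)^2}\cos\omega u$.

Regard $g$ as a function of $e^{s/2}(\mathbf y-\mathbf x)$. For large $r$, Lemma A.2 bounds its derivatives of order at most $\lceil\beta\rceil$, including at the origin, by $C(1+\omega)^Ce^{\pi\omega/2}$. Rescaling multiplies the Hölder norm by at most $Ce^{\beta s/2}$.

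Finally, multiply $g$ by a fixed smooth cutoff supported in $Q$ and equal to one near $\mathbf x$. Make the integral zero by subtracting a multiple of a fixed smooth density supported in $Q$ away from $\mathbf x$. These operations change the norm by a bounded factor. They change the function by $O(\sup|g|)$, and only outside a fixed ball around $\mathbf x$, where the kernel has mass at most $C\exp(-ce^u)$. ∎

**Lemma A.4:** *Fix an interior point $\mathbf x$ of $Q$, a number $\beta'\ge0$ and a nonzero real polynomial $\mathcal D$ in $d/dz$. Let $W=\mathcal DA_1$ or $W=\mathcal D(A_1-A_2)$. Suppose that, for each $a<\pi/2$,*
$$|EW(z)|\le C_ae^{-\beta'\operatorname{Re}z/2}\qquad\text{when }|\operatorname{Im}z|\le a.$$
*Then the expected number of zeros of $W$ in $I$ is at most $\{1+o(1)\}L^2/\{\pi^2(d+2\beta')\}$, uniformly over $f_1,f_2\in\mathcal F_0$ satisfying these bounds.*

**Proof:** We have $\mathcal Dk_z(\mathbf y)=k_z(\mathbf y)\,p(e^z\|\mathbf y\|^2/2)$ for a nonzero polynomial $p$. Almost surely, the distances from $\mathbf x$ to the observations are positive and distinct. Then $e^{-du/2}W(u)$ is a nonzero exponential polynomial in $e^u$, and by Rolle's theorem it has at most $Cn$ real zeros.

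Fix $0<a<\pi/2$ and $T>0$, and allow constants to depend on them. The function $W$ is bounded on the strip $|\operatorname{Im}z|\le a$. There its variance is at most $Cn^{-1}\int|\mathcal Dk_z|^2\le C\sigma(\operatorname{Re}z)^2$. Hence
$$E|W(z)|^2\le Cm(\operatorname{Re}z)^2,\qquad m(u)=\max\{e^{-\beta'u/2},\sigma(u)\}.\tag{1}$$

The map $z\mapsto\tanh\{\pi z/(4a)\}$ sends the strip to the unit disc. So the Green function between real points at distance $|t|$ is $G(t)=\log\coth\{\pi|t|/(4a)\}$, and $\int G=\pi a$. Let $\nu$ be the harmonic measure of the strip at 0, which has exponential tails. For real $u$, the Poisson–Jensen inequality gives
$$Z(u):=\sum_{t\in I:\,W(t)=0}G(u-t)\le\int\log|W(u+\zeta)|\,d\nu(\zeta)-\log|W(u)|.\tag{2}$$
Since $\log m$ is Lipschitz, (1) implies
$$E\int\log^+\{|W(u+\zeta)|/m(u)\}\,d\nu(\zeta)\le C.\tag{3}$$

We next bound $|W(u)|$ from below for $u\in I_T=I+[-T,T]$. Choose a fixed interval of small positive numbers on which $p(r)e^{-r}$ has nonzero derivative. Choose it close enough to zero that $\|\mathbf x_{1i}-\mathbf x\|^2/(2h^2)$ has density at least $ch^d$ on it for all $u\in I_T$. The law of each term $n^{-1}\mathcal Dk_u(\mathbf x_{1i}-\mathbf x)$ is then a mixture that gives weight $c_0h^d$ to a uniform law on an interval of length $c/(nh^d)$.

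Let $\mathcal E_u$ be the event that at least $c_0nh^d/2$ terms come from this uniform component. Its complement has probability at most $e^{-cL^2}$. A sum of $k$ independent standard uniform variables has density at most $Ck^{-1/2}$. Thus, given $\mathcal E_u$, the density of $W(u)$ is at most $C/\sigma(u)$, and
$$E\big[1_{\mathcal E_u}\log^+\{\sigma(u)/|W(u)|\}\big]\le C.$$
Together with (2) and (3), this gives $E\{Z(u)1_{\mathcal E_u}\}\le\log\{m(u)/\sigma(u)\}+C$.

Since $G$ is square integrable, $\int Z^2\le Cn^2$. By the Cauchy–Schwarz inequality, the complements of the events $\mathcal E_u$ contribute $o(1)$ to $\int_{I_T}EZ(u)du$. Therefore the number $N$ of zeros in $I$ satisfies
$$EN\int_{-T}^TG\ \le\int_{I_T}\Big(\frac L2-\frac{d+2\beta'}4u\Big)_+du+CL\ \le\ \frac{L^2}{2(d+2\beta')}+CL.$$
Divide by $L^2$, and let $n\to\infty$, then $T\to\infty$, and then $a\to\pi/2$. ∎

**Proof of Theorem 2.1:** *Upper bound.* Take $\mathcal D=\prod_{0\le j<\beta/2}(d/dz+j)$, which is the identity if $\beta=0$. By Rolle's theorem, $N_n(\mathbf x)$ exceeds the number of zeros of $W=\mathcal D(A_1-A_2)$ in $I$ by at most $\lceil\beta/2\rceil$.

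The integral of $k_z$ against a monomial of degree $2j$ is a multiple of $e^{-jz}$, and it vanishes for odd degrees. So $\mathcal Dk_z$ integrates every polynomial of degree less than $\beta$ to zero. Extend $f_j$ by zero outside $Q$. As $\mathbf x$ is interior, $f_j(\mathbf y)$ differs from such a polynomial (the zero polynomial if $\beta=0$) by at most $C\|\mathbf y-\mathbf x\|^\beta$ on all of $R^d$. Hence $|EW(z)|\le C_ae^{-\beta\operatorname{Re}z/2}$, and Lemma A.4 applies with $\beta'=\beta$.

*Lower bound and part (b).* Put $\kappa=(d+2\beta)/4$ and $\ell=L^{1/3}$. Define
$$s_i=i\ell,\qquad\omega_i=\frac2\pi\Big(\frac L2-\kappa s_i-2\ell^2\Big),\qquad a_i=\sigma(s_i)e^{\ell^2},$$
for those $i\ge1$ with $\omega_i>0$. Let $f_1=1+\sum_ia_ig_{s_i,\omega_i}$ and $f_2=1$. By Lemma A.3, $\|f_1-1\|_{(\beta)}\le L^Ce^{-\ell^2}$, so $f_1\in\mathcal F_\beta$. For $u\ge\ell/2$, the same lemma gives
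$$E\{A_1(u)-A_2(u)\}=\sum_ia_ie^{-(u-s_i)^2}\cos\omega_iu+O(1/n).$$

The intervals $J_i=\{u:|u-s_i|\le\ell/2-d\}$ are disjoint and lie in $I$. If $u\in J_i$ and $t=|s_j-s_i|\ge\ell$, then $(u-s_j)^2-(u-s_i)^2\ge2dt$, while $a_j/a_i\le e^{dt/4}$. So on $J_i$ the terms with $j\ne i$ total $o(1)$ times $a_ie^{-(u-s_i)^2}$. This last quantity is at least $\sigma(u)e^{2\ell^2/3}$.

On $\mathcal G$, at each point of $J_i$ where $\cos\omega_iu=\pm1$, we therefore have
$$\pm\{A_1(u)-A_2(u)\}\ge\sigma(u)e^{\ell^2/2}.$$
The argument of $\Phi$ in $P_{h,h}$ then has the same sign and modulus at least $ce^{\ell^2/2}$. This puts $P_{h,h}$ within $1/n$ of 1 or 0, respectively. The number of alternations is at least
$$\sum_i\Big\{\frac{\omega_i(\ell-2d)}\pi-2\Big\}\sim\frac2{\pi^2}\int_0^{L/(2\kappa)}\Big(\frac L2-\kappa s\Big)ds=\frac{L^2}{\pi^2(d+2\beta)}.\qquad∎$$

**Proof of Theorem 2.2:** Apply Lemma A.4 with $\mathcal D=d/dz$ and $\beta'=0$ to each class. The number $M_j$ of stationary points of $A_j$ in $I$ has mean $O(L^2)$. These points cut $I^2$ into at most $(M_1+1)(M_2+1)$ closed rectangles. In each rectangle, every white point is joined within the white set to the corner where $A_1$ is largest and $A_2$ is smallest. Thus $R_n\le(M_1+1)(M_2+1)$, and independence of $M_1$ and $M_2$ gives the upper bound.

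For the lower bound, let $T=\omega=\theta L$, where $\theta>0$ is a small constant. Put $\bar g_\omega=n^{-1/4}\pi^{-1/2}\int_0^{3T}g_{s,\omega}\,ds$, and define $\bar g_0$ in the same way with frequency zero. For small $\theta$, the functions $f_1=1+\bar g_\omega-\bar g_0$ and $f_2=1+\bar g_\omega$ belong to $\mathcal F_\beta$, and $L\sigma(2T)=o(n^{-1/4})$. On $\mathcal G$, uniformly for $u,v\in[T,2T]$,
$$n^{1/4}\{A_1(u)-A_2(v)\}=\cos\omega u-1-\cos\omega v+o(1).$$
This is negative on the grid of lines $\cos\omega u=-1$ and $\cos\omega v=1$, and positive at the center of each cell. The square $[T,2T]^2$ contains at least $\{\omega T/(2\pi)-2\}^2\ge cL^4$ cells. ∎

**Proof of Theorem 3.1:** Write $\Psi(y,y')=(y-y')/\{2(y+y')\}$, so that $S_w=\int\Psi\{A_1(u),A_2(v)\}\,dw$. Steps 1 to 3 prove the upper bounds, and Steps 4 to 8 prove the lower bounds. Put $\gamma=n^{-5}$.

*Step 1: Finite-dimensional approximation.* Suppose that $\mathcal G$ holds. For $u_0\in I$ and $|z-u_0|\le1$, we have $|A_j(z)|\le CA_j(u')\le C$, where $u'=\log\operatorname{Re}e^z$ is within 2 of $u_0$. Cauchy's estimate and $A_j(u_0)\ge c$ give a fixed $r>0$ such that $\operatorname{Re}A_j(z)\ge c/2$ for $|z-u_0|\le r$. Thus $\Psi\{A_1(z),A_2(z')\}$ is analytic and bounded by $C$ on the bidisc of radius $r$ around any point of $I^2$.

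Partition $I^2$ into $O(L^2)$ squares of side at most $r$. On each square, the Taylor polynomial of degree $O(L)$ about its center approximates this function within $\gamma$, for every $\mathbf x\in Q$. Integrating these polynomials against $w$ gives a function $\tilde S_w$ with $|S_w-\tilde S_w|\le\gamma$ on $Q$.

Given the training sample, all the $\tilde S_w$ lie in the span of the $O(L^4)$ Taylor coefficients, regarded as functions of $\mathbf x$. So the classes of sets $\{\tilde S_w\le\gamma\}$ and $\{-\tilde S_w\le\gamma\}$ have VC dimension at most $V=CL^4$.

For point masses we use Warren's bound: $k\ge2$ polynomials of degree at most $m$ in two variables take at most $(Cmk)^2$ sign vectors (see Goldberg and Jerrum, 1995). Shattering $k$ points then requires $2^k\le CL^2(Lk)^2$. So for $\mathcal W_{\rm one}$ we may take $V=C\log L$.

*Step 2: Near ties are rare.* We claim that, for every fixed $w$ and $\mathbf x\in Q$,
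$$P\{|S_w(\mathbf x)|\le2\gamma\}\le C/n.\tag{4}$$
With probability at least $1-e^{-cL^2}$, some $\mathbf x_{1i}$ is within $h_{\min}$ of $\mathbf x$. Fix $i$ and condition on all other observations. Then $S_w(\mathbf x)$ is a smooth decreasing function of $t=\|\mathbf x_{1i}-\mathbf x\|$, and
$$-\frac{\partial S_w}{\partial t}=\int\frac{A_2}{(A_1+A_2)^2}\,\frac{t\,e^{-t^2/(2h_1^2)}}{(2\pi)^{d/2}\,nh_1^{d+2}}\,dw.$$
This is at least $ct/n$ whenever $t\le h_{\min}$ and $c\le A_1,A_2\le C$ on $I$. The set $E$ of such $t$ for which $|S_w|\le2\gamma$ therefore satisfies $\int_Ect\,dt/n\le4\gamma$. Its Lebesgue measure is at most $C\sqrt{n\gamma}=Cn^{-2}$. Since $t$ has a bounded density, summing over $i$ and using Lemma A.1 proves (4).

*Step 3: Validation.* Given the training sample, put
$$e_w(a)=\tfrac12P_{f_1}(S_w\le a)+\tfrac12P_{f_2}(-S_w\le a),$$
and let $\hat e_w(a)$ be its empirical version on the validation sample. The function $w\mapsto\hat e_w(2\gamma)$ takes finitely many values and is upper semicontinuous in the weak topology. A minimizer $\hat w$ can therefore be chosen measurably from a countable dense subset of $\mathcal W$.

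For a class of sets of VC dimension at most $V$, the expected uniform deviation of empirical from true probabilities is at most $C\sqrt{V/n}$ (see van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). On $\mathcal G$,
$$\{\pm S_w\le0\}\subset\{\pm\tilde S_w\le\gamma\}\subset\{\pm S_w\le2\gamma\}.$$
Hence, for every fixed $w\in\mathcal W$,
$$\Delta(\mathtt d_{\hat w})\le Ee_{\hat w}(0)\le E\hat e_{\hat w}(2\gamma)+C\sqrt{V/n}\le Ee_w(2\gamma)+C\sqrt{V/n}.$$
By (4), $Ee_w(2\gamma)\le\Delta(\mathtt d_w)+C/n$. Both upper bounds follow.

*Step 4: A reduction for the lower bounds.* We use the Bayesian arguments behind the lemmas of Assouad and Fano (see e.g., Tsybakov, 2009). Take
$$f_1=p+\varepsilon T,\qquad f_2=p-\varepsilon T,$$
where $p$ is a density and $T$ is drawn at random from a finite set of functions with integral zero. Code the two decisions as $+1$ and $-1$. For given $T$,
$$\Delta(\mathtt d)=\frac12-\frac\varepsilon2E\int_Q\mathtt d\,T.$$
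Suppose that, for each value of $T$, some $w\in\mathcal W$ satisfies
$$E\int_Q\mathtt d_wT\ge\|T\|_1-o(1),\tag{5}$$
uniformly in $T$. Let $\bar T$ be the conditional mean of $T$ given all $4n$ observations. Averaging also over $T$, any classifier has $E\int\hat{\mathtt d}T=E\int\hat{\mathtt d}\bar T\le(E\|\bar T\|_2^2)^{1/2}$. Consequently,
$$\mathcal R_n(\mathcal W)\ge\frac\varepsilon2\Big\{E\|T\|_1-(E\|\bar T\|_2^2)^{1/2}-o(1)\Big\}.\tag{6}$$

In both constructions, $p$ is a cosine polynomial in the first coordinate $t$ of $\mathbf x$, and $\varepsilon\sup|T|\le n^{-1/4}$. Let $p_u$ be its Gaussian smoothing over all of $R^d$, in which $\cos\xi t$ is multiplied by $\exp(-\xi^2e^{-u}/2)$. On $\mathcal G$,
$$A_j(u)=p_u(\mathbf x)+O(n^{-1/4}),\qquad j=1,2,\tag{7}$$
provided that $L\sigma(u)\le n^{-1/4}$ and $\mathbf x$ is at least $Lh$ from the boundary of $Q$.

*Step 5: The populations for (a).* Put
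$$b=n^{1/\{120(d+\beta)\}},\qquad\Omega=\frac{\log b}{2\pi},\qquad M=\lfloor4\Omega^2\rfloor,\qquad\rho=b^{-9\beta-1},\qquad\delta=\rho/b.$$
Then $M$ has order $L^2$, and $n^{-1/4}\le\rho\delta^2/b$. For $1\le k,l\le M$, let $\xi_0,\xi_k,\zeta_l$ be the multiples of $2\pi$ nearest to
$$b^5,\qquad\xi_k^*=b^8e^{\pi k/(2\Omega)}\in[b^8,b^9],\qquad\zeta_l^*=b^2e^{\pi l/(2\Omega)}\in[b^2,b^3],$$
respectively. Define
$$p=1+\rho\cos\xi_0t+\delta\sum_{k=1}^M\cos\xi_kt+\delta\sum_{l=1}^M\cos\zeta_lt,\qquad\varphi_{kl}=\sqrt8\,\cos\xi_0t\,\cos\xi_kt\,\cos\zeta_lt.$$
The frequencies $\xi_k\pm\xi_0\pm\zeta_l$ are distinct positive multiples of $2\pi$. So the $\varphi_{kl}$ are orthonormal on $Q$ and have integral zero. With independent uniform signs $\alpha_{kl}$, take
$$T=M^{-1}\sum_{k,l}\alpha_{kl}\varphi_{kl},\qquad\varepsilon=c_1M/\sqrt n,\qquad c_1=10^{-4}.$$
Since $\|f_j-1\|_{(\beta)}\le Cb^{9\beta}(\rho+M\delta+M\varepsilon)\to0$, both densities lie in $\mathcal F_\beta$.

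We have $E\int T^2=1$ and $E\int T^4\le3\cdot8^2$. Hölder's inequality gives $E\|T\|_1\ge192^{-1/2}>1/14$.

Changing one sign changes the law of the data by a Kullback–Leibler divergence of at most $4n\cdot2(2\varepsilon/M)^2=32c_1^2$. By Pinsker's inequality and convexity, the laws of the data given $\alpha_{kl}=1$ and given $\alpha_{kl}=-1$ are within $4c_1$ in total variation. This distance equals $E|\bar\alpha_{kl}|$, where $\bar\alpha_{kl}$ is the conditional mean given the data. Thus
$$E\|\bar T\|_2^2=M^{-2}\sum_{k,l}E\bar\alpha_{kl}^2\le4c_1=(1/50)^2.$$
By (6), it remains to verify (5).

*Step 6: Isolating one wave.* Call $u$ fine if $h\in[b^{-10},b^{-7}]$, and coarse if $h\in[b^{-4},b^{-1}]$. Both ranges lie in $I$ and satisfy $L\sigma(u)\le n^{-1/4}$.

Let $q=\operatorname{Re}\,(2\Omega)^{-1}\int_{-\Omega}^\Omega q_\omega\,d\omega$. By Lemma A.2, $\int q=0$, $|q(v)|\le L^Cb^{1/4}e^{-|v|}$, and
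$$\int q(v)\exp(-e^{y-v})\,dv=e^{-y^2}\,\frac{\sin\Omega y}{\Omega y}.$$
The right side is $O(L)$-Lipschitz. It equals one at zero and vanishes at the other multiples of $\pi/\Omega$.

The numbers $y_k=\log(\xi_k^{*2}/2)$ have spacing $\pi/\Omega$, and rounding the frequencies changes them by $O(b^{-2})$. They lie inside the fine range, at least $2\log b-\log2$ from its ends. Take the signed measure $q(u-y_k)du$ and move its part outside the fine range to an endpoint of that range. The part moved has total variation at most $L^Cb^{-7/4}$. The resulting measure $\mu_k$ satisfies
$$\int d\mu_k=0,\qquad\int d|\mu_k|\le L^Cb^{1/4},\qquad\int e^{-\xi_m^2e^{-u}/2}\,d\mu_k(u)=1_{\{m=k\}}+O(1/b)\tag{8}$$
for $1\le m\le M$. In the same way, we obtain measures $\nu_l$ on the coarse range that satisfy (8) with the $\zeta_m$ in place of the $\xi_m$.

*Step 7: The ideal weights.* Put $p^\circ=1+\rho\cos\xi_0t+\delta\sum_l\cos\zeta_lt$. For fine $u$ and coarse $v$, the separation of the frequencies gives
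$$p_u-p^\circ=\delta\{U_1(u)+O(1/b)\},\qquad p_v-1=\delta\{U_2(v)+O(1/b)\},$$
where
$$U_1(u)=\sum_{k=1}^Me^{-\xi_k^2e^{-u}/2}\cos\xi_kt,\qquad U_2(v)=\sum_{l=1}^Me^{-\zeta_l^2e^{-v}/2}\cos\zeta_lt.$$
The mixed second derivative of $\Psi$ is $(y-y')/(y+y')^3$. On the rectangle with opposite corners $(p^\circ,1)$ and $(p_u,p_v)$, it equals $(\rho/8)\{\cos\xi_0t+O(M/b)\}$. Integrating over this rectangle,
$$\Psi(p_u,p_v)-\Psi(p_u,1)-\Psi(p^\circ,p_v)+\Psi(p^\circ,1)=\frac{\rho\delta^2}8\big\{U_1(u)U_2(v)\cos\xi_0t+O(M^3/b)\big\}.$$

Now integrate against $\mu=M^{-1}\sum_{k,l}\alpha_{kl}\,\mu_k\otimes\nu_l$, which has total variation at most $L^Cb^{1/2}$. The last three terms on the left disappear, because each $\mu_k$ and $\nu_l$ has total mass zero. By (8),
$$\int\Psi(p_u,p_v)\,d\mu=\frac{\rho\delta^2}{8\sqrt8}\big\{T+O(L^Cb^{-1/2})\big\}.\tag{9}$$
In particular, $\mu\ne0$.

Write $\mu=\mu^+-\mu^-$ for the Jordan decomposition, and let $\check\mu^-$ be the image of $\mu^-$ under $(u,v)\mapsto(v,u)$. Since $\Psi$ is antisymmetric, (9) still holds with the positive measure $\mu^++\check\mu^-$ in place of $\mu$. Normalize that measure to obtain $w\in\mathcal W_{\rm all}$.

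Use (7) and $n^{-1/4}\le\rho\delta^2/b$. On $\mathcal G$, a positive multiple of $S_w(\mathbf x)$ equals $T(\mathbf x)+O(L^Cb^{-1/2})$ at every $\mathbf x$ at least $L/b$ from the boundary. At such points, $\mathtt d_w$ agrees with the sign of $T$ unless $|T|\le L^Cb^{-1/2}$. The boundary layer has volume $O(L/b)$, and $|T|\le\sqrt8M$. This proves (5), and hence the lower bound in (a).

*Step 8: The lower bound in (b).* Put $B=\lceil L\rceil$ and $m=\lfloor\sqrt L\rfloor$, so that $B^m=n^{o(1)}$. Now let $\xi_k=2\pi B^{4k}$, and take
$$p=1+n^{-1/8}\sum_{k=1}^mB^k\cos\xi_kt,\qquad T=\sqrt2\cos\xi_Jt,\qquad\varepsilon=c_1\sqrt{\log m/n},$$
with $J$ uniform on $\{1,\ldots,m\}$. Again both densities lie in $\mathcal F_\beta$.

Consider the pair $h_1=B^{-4J-2}$, $h_2=B^{-2}$. Smoothing with $h_2$ multiplies every wave by less than $1/n$. Smoothing with $h_1$ does the same to the waves with $k>J$, and multiplies the others by $1-o(1)$. By (7), on $\mathcal G$ and outside a boundary layer of volume $O(1/L)$,
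$$\hat f_{1h_1}(\mathbf x)-\hat f_{2h_2}(\mathbf x)=n^{-1/8}B^J\{\cos\xi_Jt+o(1)\}.$$
So (5) holds for $\mathcal W_{\rm one}$, and $\|T\|_1=2\sqrt2/\pi$.

By orthonormality, $\|\bar T\|_2^2$ is the sum of the squared posterior probabilities of $J$, which is at most the largest of them. For each $J$, the divergence of the law of the data from its law under $f_1=f_2=p$ is at most $8n\varepsilon^2$. Fano's inequality gives
$$E\|\bar T\|_2^2\le\frac{8n\varepsilon^2+\log2}{\log m}=8c_1^2+o(1).$$
Substitution in (6) completes the proof. ∎

## References

[1] Chaudhuri, P. and Marron, J. S. (1999) SiZer for exploration of structures in curves. *J. Amer. Statist. Assoc.*, **94**, 807-823.

[2] Devroye, L., Györfi, L. and Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

[3] Geshkovski, B., Rigollet, P. and Sun, Y. (2024) On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080.

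[4] Ghosh, A. K. and Chaudhuri, P. (2004) Optimal smoothing in kernel discriminant analysis. *Statistica Sinica*, **14**, 457-483.

[5] Ghosh, A. K., Chaudhuri, P. and Sengupta, D. (2006) Classification using kernel density estimates: multi-scale analysis and visualization. *Technometrics*, **48**, 120-132.

[6] Goldberg, P. W. and Jerrum, M. R. (1995) Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, **18**, 131-148.

[7] Hall, P. and Kang, K.-H. (2005) Bandwidth choice for nonparametric classification. *Ann. Statist.*, **33**, 284-306.

[8] Lecué, G. (2007) Optimal rates of aggregation in classification under low noise assumption. *Bernoulli*, **13**, 1000-1022.

[9] Littlewood, J. E. and Offord, A. C. (1938) On the number of real roots of a random algebraic equation. *J. London Math. Soc.*, **13**, 288-295.

[10] McWhirter, J. G. and Pike, E. R. (1978) On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. *J. Phys. A*, **11**, 1729-1745.

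[11] Tsybakov, A. B. (2003) Optimal rates of aggregation. *Learning Theory and Kernel Machines*, Springer, Berlin, pp. 303-313.

[12] Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer, New York.

[13] van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*. Springer, New York.
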